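# On the Optimal Use of Equal Batch Sizes for Inference in Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inference with averaged stochastic gradient descent (SGD) requires an estimate of its limiting covariance matrix. For learning rates $\eta i^{-\alpha}$, Singh, Shukla and Vats bounded the error of the equal batch-size estimator by $O(n^{-(1-\alpha)/4})$. Under the same assumptions we find its leading bias and its limit law, and show that its best error has exact order $n^{-(1-\alpha)/3}$. We then reweight equal batch means with a lag window built from Zolotarev rational functions. The new estimator is asymptotically normal, with error of order $\sqrt{\log T/T}$, where $T\asymp n^{1-\alpha}$ is the sum of the learning rates. For a marginal variance, over Gaussian quadratic problems of unrestricted dimension, it is asymptotically minimax among all functions of the trajectory, with an exact constant given by an elliptic integral. The same constant is minimax among quadratic estimators in dimension one. Hence no deterministic choice of batches or weights removes the logarithm.

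## 1 Introduction

Stochastic gradient descent (Robbins and Monro, 1951) minimizes an expected loss $F(\theta)=\mathbb E f(\theta,\zeta)$, $\theta\in\mathbb R^d$, using one observation at a time. Given iid data $\zeta_1,\zeta_2,\dots$ and a fixed starting point $\theta_0$, the iterates are
$$\theta_i=\theta_{i-1}-\eta_i\nabla f(\theta_{i-1},\zeta_i),\qquad \eta_i=\eta i^{-\alpha},\quad \alpha\in(1/2,1).$$
Let $\theta^*$ be the minimizer, $A=\nabla^2F(\theta^*)$, and $S$ the covariance of $\nabla f(\theta^*,\zeta)$. By Polyak and Juditsky (1992), the average $\hat\theta_n=n^{-1}\sum_{i\le n}\theta_i$ satisfies
$$\sqrt n(\hat\theta_n-\theta^*)\xrightarrow{d}N(0,\Sigma),\qquad \Sigma=A^{-1}SA^{-1}.$$
Standard errors therefore call for an estimator of $\Sigma$, preferably one that uses only the iterates.

Chen et al. (2020) and Zhu et al. (2023) constructed batch-means estimators with increasing batch sizes and error $O(n^{-(1-\alpha)/4})$. Singh et al. (2025) showed that an equal batch size (EBS) $b_n$ suffices. The leading terms in their main theorem are
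$$\mathbb E\|\hat\Sigma_{b_n}-\Sigma\|\lesssim \sqrt{n^\alpha/b_n}+\sqrt{b_n/n},\tag{1}$$
which again gives $n^{-(1-\alpha)/4}$. They obtained the same bound for a lugsail version.

Faster rates have since appeared. Ni and Huo (2026) obtain the upper bound $n^{-(1-\alpha)/3}$ for increasing batches under sub-Gaussian noise. They also prove a lower bound of order $n^{-(1-\alpha)/2}$ for all trajectory-based estimators (see also Belomestny et al., 2026), and match it in fixed dimension by regressing increments on iterates. Among estimators of batch-means type, the best rate we know of is $n^{-(1-\alpha)/2}\sqrt{\log n}$, due to Wei et al. (2026), who assume eight moments and show that the rate is tight for their estimator. These works do not determine the exact error of the EBS estimator, whether better weights remove the logarithm, or the optimal constant.

We settle these three questions, assuming four moments. First, we replace (1) by an exact expansion, in which the first term is squared. Second, we propose a weighted EBS estimator and find its limit law. Third, we prove a lower bound that matches this estimator, including the constant. When the dimension is unrestricted, the lower bound applies to every estimator and exceeds the earlier ones by a factor $\sqrt{\log n}$. In fixed dimension the nonquadratic estimator of Ni and Huo has the better rate, but our bound shows that no estimator keeps that rate uniformly in $d$.

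Section 2 defines the estimators. Section 3 gives the assumptions and the exact error of the EBS estimator. Section 4 treats bias reduction, and Section 5 establishes optimality for marginal variances. The Supplement contains the proofs.

## 2 Proposed batch-means estimator

### 2.1 General batch-means estimator

For a deterministic symmetric $n\times n$ matrix $Q$, put
$$\hat\Sigma(Q)=\sum_{i,j=1}^nQ_{ij}(\theta_i-\hat\theta_n)(\theta_j-\hat\theta_n)^\top.\tag{2}$$
Batch-means and lag-window estimators with deterministic tuning all have this form.

We discard an incomplete last batch, so that $n=a_nb_n$. Batch $k$ ends at $\tau_k=kb_n$ and has mean $\bar\theta_k$. Write $Z_k=\sqrt{b_n}(\bar\theta_k-\hat\theta_n)$. The EBS estimator and, for even $a_n$, its lugsail version (Vats and Flegal, 2022) are
$$\hat\Sigma_{b_n}=\frac1{a_n}\sum_{k=1}^{a_n}Z_kZ_k^\top,\qquad \hat\Sigma_{L,b_n}=2\hat\Sigma_{2b_n}-\hat\Sigma_{b_n}.$$

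### 2.2 Proposed weighting strategy

Let $t_i=\eta_1+\dots+\eta_i$ and $T=t_n\sim\eta n^{1-\alpha}/(1-\alpha)$. Suppose that the spectrum of $A$ lies in a known interval $[M,L]$, with $0<M<L$. Let $\mu$ be the probability measure on $[M,L]$ with density $c_0\{(y^2-M^2)(L^2-y^2)\}^{-1/2}$, and set
$$K=\int_0^{\pi/2}\frac{d\phi}{\sqrt{1-(M/L)^2\sin^2\phi}},\qquad \kappa=\frac1{MK},\qquad \gamma=\frac{\pi c_0K}{L}.$$
For an integer $r$, define nodes $\lambda_0=M<\lambda_1<\dots<\lambda_r=L$ by $\mu([M,\lambda_j])=j/r$. The estimator uses
$$r=\left\lceil \frac{\log T}{2\gamma}+\sqrt{\log T}\right\rceil.\tag{3}$$

For batch $k$, let $h_k=b_n\eta_{\tau_k}$. Define its lag window $w_k$ by
$$\sum_{m\ge1}w_k(m)z^{m-1}=\frac{1-g_k(z)}{1-z},\qquad g_k(z)=\prod_{j=1}^r\frac{z-e^{-\lambda_jh_k}}{1-e^{-\lambda_jh_k}z}.\tag{4}$$
Let $\mathcal K=\{k:n/\log n\le\tau_k\le n\}$, $\omega_k=h_k/\sum_{l\in\mathcal K}h_l$, and $J_k=\lceil(\log n)^2/h_k\rceil$. We propose
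$$\hat\Sigma_{W,b_n}=\sum_{k\in\mathcal K}\omega_k\Big[Z_kZ_k^\top+\sum_{m=1}^{J_k}w_k(m)\big(Z_kZ_{k-m}^\top+Z_{k-m}Z_k^\top\big)\Big].\tag{5}$$
We use it with $b_n\le n^\alpha/\log n$, in which case $J_k<k$ for large $n$.

The bias along an eigenvector with eigenvalue $\lambda$ is governed by $g_k(e^{-\lambda h_k})$, and the variance by $g_k'(1)$. The nodes make the first quantity uniformly small at the least cost in the second. They come from Zolotarev's classical rational approximation problem (see Beckermann and Townsend, 2017). Reducing bias through the lag window goes back to flat-top windows (Politis and Romano, 1995) and weighted batch means (Liu and Flegal, 2018).

## 3 Main results

### 3.1 Notations and assumptions

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ do not depend on $n$. Let $D_i=\theta_i-\theta^*$ and $\xi_i=\nabla F(\theta_{i-1})-\nabla f(\theta_{i-1},\zeta_i)$, and let $\mathbb E_i$ denote expectation given $\zeta_1,\dots,\zeta_i$. The assumptions are those of Singh et al. (2025).

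**(A1)** $F$ is $M$-strongly convex, $\nabla F$ is $L$-Lipschitz, $A$ exists, and $\|\nabla F(\theta)-A(\theta-\theta^*)\|\le L_1\|\theta-\theta^*\|^2$.

**(A2)** $\mathbb E_{i-1}\xi_i=0$, and
$$\|\mathbb E_{i-1}\xi_i\xi_i^\top-S\|\le\sigma_1\|D_{i-1}\|+\sigma_2\|D_{i-1}\|^2,\qquad \mathbb E_{i-1}\|\xi_i\|^4\le\sigma_3+\sigma_4\|D_{i-1}\|^4.$$

**(A3)** (i) $\eta_i=\eta i^{-\alpha}$ with $\alpha\in(1/2,1)$. (ii) $b_n/n^\alpha\to\infty$ and $b_n/n\to0$.

Let $\Lambda=\int_0^\infty e^{-tA}Se^{-tA}dt$. Then $A\Lambda+\Lambda A=S$ and $\Sigma=A^{-1}\Lambda+\Lambda A^{-1}$. Define
$$\Gamma=\frac{A^{-2}\Lambda+\Lambda A^{-2}}{\eta(1+\alpha)}.$$
Let $G$ be a centered symmetric Gaussian matrix with $\operatorname{Cov}(G_{pq},G_{p'q'})=\Sigma_{pp'}\Sigma_{qq'}+\Sigma_{pq'}\Sigma_{qp'}$. We write $G_n\Rightarrow G$ if $G_n$ converges to $G$ in distribution and $\|G_n\|$ is uniformly integrable.

### 3.2 Exact error of the estimator

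**Theorem 1.** *Under (A1)–(A3),*
$$\hat\Sigma_{b_n}-\Sigma=-\frac{n^\alpha}{b_n}\{\Gamma+o(1)\}+\sqrt{\frac{b_n}n}\,G_n,\qquad G_n\Rightarrow G,$$
*where the $o(1)$ term is deterministic. If $S\ne0$, then*
$$\mathbb E\|\hat\Sigma_{b_n}-\Sigma\|\asymp\frac{n^\alpha}{b_n}+\sqrt{\frac{b_n}n}.$$
*The order is smallest for $b_n\asymp n^{(1+2\alpha)/3}$. If $b_n\sim cn^{(1+2\alpha)/3}$, then*
$$n^{(1-\alpha)/3}\,\mathbb E\|\hat\Sigma_{b_n}-\Sigma\|\to\mathbb E\|\sqrt c\,G-\Gamma/c\|.$$

*Proof.* See Supplement C. ∎

**Remark 1.** The optimal exponent of the batch size is thus $(1+2\alpha)/3$, whereas (1) suggests $(1+\alpha)/2$. Rounding $b_n$ to a power of two preserves the optimal order. The trade-off parallels the stationary case (Flegal and Jones, 2010). The matrix $A^{-2}\Lambda+\Lambda A^{-2}$ also appears in the per-block calculation of Ni and Huo (2026), who use it for an upper bound.

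## 4 Bias-reduced estimation

The lugsail correction makes the bias term of Theorem 1 exponentially small.

**Theorem 2.** *Under (A1)–(A3), with $a_n$ even,*
$$\hat\Sigma_{L,b_n}-\Sigma=O\Big(\frac{n^\alpha}{b_n}e^{-Mb_n\eta_n}\Big)+\sqrt{\frac{5b_n}n}\,G_n,\qquad G_n\Rightarrow G,$$
*where the first term is deterministic.*

*Proof.* See Supplement C. ∎

The first term is negligible once $b_n\ge(1-\alpha)n^\alpha\log n/(2M\eta)$. At that batch size the error has order $n^{-(1-\alpha)/2}\sqrt{\log n}$. The estimator (5) has this order with a smaller constant.

**Theorem 3.** *Assume (A1), (A2) and (A3)(i), and let $1\le b_n\le n^\alpha/\log n$. Then*
$$\sqrt{\frac{T}{\kappa\log T}}\,\big(\hat\Sigma_{W,b_n}-\Sigma\big)\Rightarrow G.$$
*In particular,*
$$\mathbb E\|\hat\Sigma_{W,b_n}-\Sigma\|=\big\{\mathbb E\|G\|+o(1)\big\}\,\frac{1-\alpha}{\sqrt{\eta MK}}\sqrt{\frac{\log n}{n^{1-\alpha}}}.$$

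*Proof.* See Supplement D. ∎

**Remark 2.** At the batch size given after Theorem 2, the limiting variance of the lugsail estimator is $5K/\{2(1-\alpha)\}>7.8$ times that of (5).

The estimator of Wei et al. (2026), with windows of length $\lceil Ci^\alpha\log i\rceil$, has the form (2) with $\|Q\|_F^2\sim2Cn^{\alpha-1}\log n/(1+\alpha)$. Apart from boundedly many entries, the rows of $nQ$ are indicators of intervals, so Proposition 1 below applies as in Supplement C. In their mean model, which has unit curvature, they take $C>1/\eta$. Their limiting variance then exceeds that of (5), tuned with $M=1$ and any $L>1$, by a factor of at least $2K/\{(1+\alpha)(1-\alpha)^2\}>8$.

**Remark 3.** With $b_n\asymp n^\alpha/\log n$, the estimator (5) needs $O(n^{1-\alpha}\log n)$ stored batch means, and $b_n$ may be a power of two. It need not be positive semidefinite. If $\Sigma$ is positive definite, then so is the estimator with probability tending to one.

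## 5 Optimality for marginal inference

A marginal confidence interval needs one diagonal entry of $\Sigma$, say $\Sigma_{11}$. Let $\mathcal P_d$ be the class of problems in $\mathbb R^d$ with
$$f(\theta,\zeta)=\tfrac12(\theta-\zeta)^\top A(\theta-\zeta),\qquad \zeta\sim N(\theta^*,\Sigma),$$
where $MI\preceq A\preceq LI$, $\|\Sigma\|\le1$, $\|\theta^*\|\le1$ and $\theta_0=0$. These problems satisfy (A1) and (A2), and their limiting covariance is $\Sigma$. Put $\mathcal P=\bigcup_{d\ge1}\mathcal P_d$.

An estimator $\hat\sigma$ is a measurable function of $\theta_1,\dots,\theta_n$. It may depend on $d,M,L,\eta$ and $\alpha$.

**Theorem 4.** *Assume (A3)(i).*

*(a) With the infimum over all estimators,*
$$\lim_{n\to\infty}\sqrt{\frac T{\log T}}\ \inf_{\hat\sigma}\sup_{\mathcal P}\mathbb E|\hat\sigma-\Sigma_{11}|=\frac2{\sqrt{\pi MK}}.$$

*(b) With the infimum over all deterministic $n\times n$ matrices,*
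$$\lim_{n\to\infty}\sqrt{\frac T{\log T}}\ \inf_Q\sup_{\mathcal P_1}\mathbb E\Big|\sum_{i,j}Q_{ij}\theta_i\theta_j-\Sigma\Big|=\frac2{\sqrt{\pi MK}}.$$

*Both limits are attained by the $(1,1)$ entry of $\hat\Sigma_{W,b_n}$, for any $1\le b_n\le n^\alpha/\log n$.*

*Proof.* See Supplement E. ∎

**Remark 4.** The optimal estimator reads only the first coordinate of the batch means, while its competitors in (a) see the whole trajectory. For competitors that read only the first coordinate, including those with data-driven batch sizes, the proof gives the same lower bound with $d=O(\log n)$.

**Remark 5.** Exact constants at squared-error rate $\log n/n$ are classical for analytic densities and spectral densities (Golubev and Levit, 1996; Efromovich, 1998). Our lower bound follows the usual route through a hardest one-dimensional subproblem (Donoho and Liu, 1991). The additional work is to find that subproblem and realize it by SGD trajectories.

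## 6 Discussion

The plain EBS estimator cannot do better than $n^{-(1-\alpha)/3}$. Properly weighted equal batches, however, lose nothing to first order against any quadratic estimator in the sense of Theorem 4(b). For a marginal variance in unrestricted dimension, they lose nothing against any estimator at all.

Theorems 1–3 concern a fixed problem satisfying (A1) and (A2). Uniformity in the dimension is proved only over $\mathcal P$, and we have not quantified the dimension used in Theorem 4(a). The weights require curvature bounds $M$ and $L$. All comparisons are asymptotic, and since lower-order terms decay logarithmically, finite-sample behavior needs separate study.

---

# Supplementary material

Throughout, $a=a_n$ and $b=b_n$. We often use $i^{-\alpha}\le i^{\alpha-1}$ and $\sum_i i^{-2\alpha}<\infty$.

## A Preliminary results

**Result 1** (Chen et al., 2020, Lemma 3.2). *Under (A1), (A2) and (A3)(i), $\mathbb E\|D_i\|^4\lesssim i^{-2\alpha}$.*

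**Result 2** (Hájek–Le Cam; van der Vaart and Wellner, 1996, Theorem 3.11.5). *Suppose that under $P_{n,0}$, for each $x\in\mathbb R$,*
$$\log(dP_{n,x}/dP_{n,0})=x\mathcal Z_n-x^2/2+o_P(1),\qquad \mathcal Z_n\xrightarrow{d}\mathcal Z\sim N(0,1).$$
*Then, for all estimators $\hat x_n$ and all $B>0$,*
$$\sup_{\mathcal I\subset\mathbb R\text{ finite}}\ \liminf_n\ \max_{x\in\mathcal I}\mathbb E_{n,x}\min(|\hat x_n-x|,B)\ge\mathbb E\min(|\mathcal Z|,B).$$

Let $P_i=I-\eta_iA$ and $Y_j^i=P_{j+1}\cdots P_i$, with $Y_j^j=I$. Since $\|P_i\|\le e^{-M\eta_i}$ once $L\eta_i\le1$, we have $\|Y_j^i\|\lesssim e^{-M(t_i-t_j)}$. For fixed $c>0$ and real $p$,
$$\sum_{j\ge1}j^pe^{-c|t_i-t_j|}\lesssim i^{p+\alpha}.\tag{6}$$
Indeed, for $i/2\le j\le2i$ we have $|t_i-t_j|\ge\eta_{2i}|i-j|$, and we sum a geometric series. For all other $j$ we have $|t_i-t_j|\gtrsim\max(i,j)^{1-\alpha}$, so their total is smaller than any power of $i$.

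Define
$$C_{ij}=\sum_{k\le\min(i,j)}\eta_k^2Y_k^iSY_k^j,\qquad V_i=C_{ii}.$$
Then $C_{ji}=C_{ij}^\top$, and $C_{ij}=Y_j^iV_j$ for $i\ge j$.

**Lemma 1.** *With constants depending only on $M,L,\eta,\alpha$ and a bound on $\|S\|$:*

1. $V_i=\eta_i\Lambda+O(1/i)$.
2. $C_i^-:=\sum_{j\le i}C_{ij}=A^{-1}\Lambda+O(i^{\alpha-1})$.
3. $Y_\tau^+:=\sum_{i>\tau}Y_\tau^i=\eta_\tau^{-1}A^{-1}+O(\tau^{2\alpha-1})$.
4. $X_\tau:=\sum_{j\le\tau<i<\infty}(C_{ij}+C_{ji})=(1+\alpha)\tau^\alpha\Gamma+O(\tau^{2\alpha-1})$.

*Proof.* In parts 1–3, let $e_i$ denote the difference between the quantity and its leading term.

For part 1, $V_i=P_iV_{i-1}P_i+\eta_i^2S$ and $P_i\Lambda P_i=\Lambda-\eta_iS+\eta_i^2A\Lambda A$. Hence, for $i\ge2$,
$$e_i=P_ie_{i-1}P_i+(\eta_{i-1}-\eta_i)P_i\Lambda P_i+\eta_i^3A\Lambda A.$$
The last two terms are $O(i^{-1-\alpha})$. Iterate and apply (6).

For part 2, $C_i^-=P_iC_{i-1}^-+V_i$. So $e_i=P_ie_{i-1}+V_i-\eta_i\Lambda$, and part 1 and (6) apply.

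For part 3, $Y_\tau^+=P_{\tau+1}(I+Y_{\tau+1}^+)$ gives
$$e_\tau=P_{\tau+1}e_{\tau+1}-\eta_{\tau+1}A+(\eta_{\tau+1}^{-1}-\eta_\tau^{-1})A^{-1}.$$
The last two terms are $O(\tau^{\alpha-1})$, and $e_\tau=O(\tau^\alpha)$ by (6). We may therefore iterate to infinity and apply (6) again.

Part 4 follows from $X_\tau=Y_\tau^+C_\tau^-+(Y_\tau^+C_\tau^-)^\top$. ∎

For $\lambda\in[M,L]$, let $R_\lambda$ be the lower triangular $n\times n$ matrix with entries
$$(R_\lambda)_{ij}=\lambda\eta_j\prod_{k=j+1}^i(1-\lambda\eta_k),\qquad j\le i.$$

**Lemma 2.** *Uniformly in $\lambda$ and $n$, the absolute row and column sums of $R_\lambda$ are bounded, and hence $\|R_\lambda\|\lesssim1$. If $c\in\mathbb R^n$ is nonnegative and unimodal, then*
$$\|c^\top(R_\lambda-I)\|\lesssim n^{\alpha/2}\max_ic_i.$$

*Proof.* The first claim follows from (6). A unimodal $c$ is a combination of indicators of intervals, with nonnegative coefficients summing to $\max_ic_i$. So it suffices to treat the indicator of $\{1,\dots,\tau\}$.

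For this vector, entry $j$ of $c^\top(R_\lambda-I)$ vanishes if $j>\tau$. If $j\le\tau$, Lemma 1 with $A=\lambda$ shows that it equals
$$\lambda\eta_j(1+Y_j^+-Y_j^\tau Y_\tau^+)-1=O\big(j^{\alpha-1}+(\tau/j)^\alpha e^{-M(t_\tau-t_j)}\big).$$
By (6), the squares sum to $O(\tau^{2\alpha-1}+\tau^\alpha)=O(n^\alpha)$. ∎

## B Auxiliary sequence and quadratic forms

We combine the linearization of Polyak and Juditsky (1992) and Chen et al. (2020) with a martingale approximation of the kind used for spectral estimators (Liu and Wu, 2010). For symmetric $Q=Q_n$, put
$$\Sigma(Q)=\sum_{i,j}Q_{ij}C_{ij},$$
and let $q_1,q_2,q_\infty$ be the largest $\ell^1,\ell^2,\ell^\infty$ norms of a row of $Q$.

**Proposition 1.** *Assume (A1), (A2), (A3)(i), and*
$$q_1+n^{1-\alpha}q_2+n^{1-\alpha/2}q_\infty=o(\|Q\|_F),\tag{7}$$
$$\sup_{\lambda\in[M,L]}\|Q(R_\lambda-I)\|_F=o(\|Q\|_F).\tag{8}$$
*Then $\{\hat\Sigma(Q)-\Sigma(Q)\}/\|Q\|_F\Rightarrow G$. Moreover, uniformly over $\mathcal P$,*
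$$\mathbb E|\hat\Sigma(Q)_{11}-\Sigma(Q)_{11}|=\{2\Sigma_{11}/\sqrt\pi+o(1)\}\|Q\|_F.\tag{9}$$

*Proof.* Let $\varepsilon_i=A^{-1}\xi_i$ and $H_i=\mathbb E_{i-1}\varepsilon_i\varepsilon_i^\top-\Sigma$. By (A2) and Result 1, $\|\varepsilon_i\|_{L^4}\lesssim1$ and $\|H_i\|_{L^2}\lesssim i^{-\alpha/2}$. The inequalities of Burkholder and Minkowski give $\|\sum_ic_i\varepsilon_i\|_{L^4}\lesssim\|c\|$ for deterministic $c$.

For any deterministic $n\times n$ matrix $B$,
$$\Big\|\sum_{i,j}B_{ij}\varepsilon_i\varepsilon_j^\top-(\operatorname{tr}B)\Sigma\Big\|_{L^2}\lesssim\|B\|_F+\sum_i|B_{ii}|i^{-\alpha/2}.\tag{10}$$
To see this, subtract $\sum_iB_{ii}H_i$. What remains is the sum over $i$ of the martingale differences
$$B_{ii}(\varepsilon_i\varepsilon_i^\top-\mathbb E_{i-1}\varepsilon_i\varepsilon_i^\top)+\sum_{j<i}(B_{ij}\varepsilon_i\varepsilon_j^\top+B_{ji}\varepsilon_j\varepsilon_i^\top).$$
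By Cauchy–Schwarz, their second moments are $O(\sum_{j\le i}(B_{ij}^2+B_{ji}^2))$.

*Step 1: linearization.* Let $U_0=0$, $U_i=P_iU_{i-1}+\eta_i\xi_i$, and $\delta_i=D_i-U_i$. Then
$$\delta_i=P_i\delta_{i-1}+\eta_i\{AD_{i-1}-\nabla F(\theta_{i-1})\}.$$
So (A1), Result 1 and (6) give $\|\delta_i\|_{L^2}\lesssim i^{-\alpha}$.

Work in an orthonormal eigenbasis of $A$. The path of coordinate $p$ is $U^{(p)}=R_{(p)}\varepsilon^{(p)}$, where $R_{(p)}$ is $R_\lambda$ at the $p$th eigenvalue. By Lemma 2,
$$\Big\|\sum_ic_iU_i\Big\|_{L^2}\lesssim\|c\|,\qquad\text{and hence}\qquad\Big\|\sum_ic_iD_i\Big\|_{L^2}\lesssim\sqrt n\max_i|c_i|.\tag{11}$$
Apply the second bound with $c=Q\mathbf 1$ and with $c=\mathbf 1/n$. It shows that replacing $\hat\theta_n$ by $\theta^*$ in (2) costs $O(q_1)$ in $L^1$. Next,
$$\mathbb E\Big\|\sum_{i,j}Q_{ij}\delta_iU_j^\top\Big\|\lesssim q_2\sum_{i\le n}i^{-\alpha}\lesssim n^{1-\alpha}q_2,\qquad \mathbb E\Big\|\sum_{i,j}Q_{ij}\delta_i\delta_j^\top\Big\|\lesssim q_1\sum_ii^{-2\alpha}\lesssim q_1.$$
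By (7), $\hat\Sigma(Q)=\sum Q_{ij}U_iU_j^\top+o(\|Q\|_F)$ in $L^1$.

*Step 2: reduction to the noise.* Entry $(p,q)$ of $\sum Q_{ij}U_iU_j^\top$ is $\varepsilon^{(p)\top}B^{pq}\varepsilon^{(q)}$, where $B^{pq}=R_{(p)}^\top QR_{(q)}$. By the definition of $C_{ij}$, we have $\Sigma(Q)_{pq}=\Sigma_{pq}\operatorname{tr}B^{pq}$.

Let $Q^0$ be $Q$ with its diagonal set to zero. By Lemma 2, (7) and (8),
$$\|B^{pq}-Q^0\|_F\lesssim\sup_\lambda\|Q(R_\lambda-I)\|_F+\sqrt n\,q_\infty=o(\|Q\|_F).\tag{12}$$
The bound on column sums gives $|B^{pq}_{ii}|\lesssim q_\infty$. Applying (10) to $B^{pq}-Q^0$, we obtain
$$\hat\Sigma(Q)-\Sigma(Q)=\sum_{i\ne j}Q_{ij}\varepsilon_i\varepsilon_j^\top+o(\|Q\|_F)\quad\text{in }L^1.\tag{13}$$

*Step 3: the limit law.* Let $N$ be the strictly lower triangular part of $Q/\|Q\|_F$. By (7), $\|N\|_F^2\to1/2$ and $\|N\|\le q_1/\|Q\|_F\to0$. The diagonal entries of $NN^\top$ and $N^\top N$ are nonnegative, tend to zero uniformly, and have bounded sum. Therefore
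$$\sum_i\{(NN^\top)_{ii}+(N^\top N)_{ii}\}i^{-\alpha/2}\to0.\tag{14}$$

Put $W_i=\sum_jN_{ij}\varepsilon_j$ and fix a symmetric $d\times d$ matrix $\Xi$. The trace inner product of $\Xi$ with the sum in (13), divided by $\|Q\|_F$, is a martingale with increments $m_i=2\varepsilon_i^\top\Xi W_i$. Its conditional variance is
$$4\sum_iW_i^\top\Xi(\Sigma+H_i)\Xi W_i.$$
The terms with $H_i$ vanish in $L^1$ by Cauchy–Schwarz and (14). By (10) with $B=N^\top N$, together with (14) and $\|N^\top N\|_F\le\|N\|\|N\|_F$, we have $\sum_iW_iW_i^\top\to\Sigma/2$ in $L^2$. So the conditional variance tends in probability to $2\operatorname{tr}(\Xi\Sigma\Xi\Sigma)=\operatorname{Var}\operatorname{tr}(\Xi G)$.

Further,
$$\sum_i\mathbb E_{i-1}m_i^4\lesssim\big(1+\sup_i\|D_i\|^4\big)\sum_i\|W_i\|^4.$$
The first factor has finite mean by Result 1. The second has mean $O(\|N\|^2\|N\|_F^2)\to0$. Thus the conditional Lindeberg condition holds. The martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) and the Cramér–Wold device give convergence in distribution. The normalized sum is bounded in $L^2$ by (10), which with (13) gives uniform integrability.

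*Step 4: uniformity over $\mathcal P$.* Here the $\varepsilon_i$ are iid $N(0,\Sigma)$ with $\Sigma\preceq I$, and $\delta_i=Y_0^iD_0$ with $\|D_0\|\le1$. Let $u$ be the first standard basis vector, with coordinates $u_p$ in the eigenbasis. Then
$$\operatorname{Var}\Big(\sum_ic_iu^\top U_i\Big)\le\sum_pu_p^2\|R_{(p)}^\top c\|^2\lesssim\|c\|^2.$$
So Step 1 holds for the scalar sequence $u^\top\theta_i$, with constants independent of the problem.

The error in Step 2 is the centered version of $\sum_{p,q}u_pu_q\,\varepsilon^{(p)\top}(B^{pq}-Q^0)\varepsilon^{(q)}$. This is a quadratic form in a Gaussian vector with covariance at most $I$. Its variance is at most $2\sum_{p,q}u_p^2u_q^2\|B^{pq}-Q^0\|_F^2$, which is uniformly $o(\|Q\|_F^2)$ by (12).

Finally, $\sum_{i\ne j}Q_{ij}(u^\top\varepsilon_i)(u^\top\varepsilon_j)/\|Q\|_F$ is $\Sigma_{11}$ times a variable whose law does not depend on the problem. By Step 3, the absolute mean of that variable tends to $\mathbb E|N(0,2)|=2/\sqrt\pi$. ∎

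## C Batch-means and lugsail estimators

**Proof of Theorems 1 and 2.** For $\hat\Sigma_b$, $nQ_{ij}$ is $1$ if $i$ and $j$ share a batch, and $0$ otherwise. For $\hat\Sigma_{L,b}$, it is $1$ within a batch, $2$ between batches $2k-1$ and $2k$, and $0$ otherwise. So $\|Q\|_F^2$ equals $b/n$ and $5b/n$, respectively.

In both cases $q_1\lesssim b/n$, $q_2\lesssim\sqrt b/n$ and $q_\infty\lesssim1/n$, so (A3) implies (7). Each row of $nQ$ is a bounded combination of at most two indicators of intervals. Lemma 2 then gives $\|Q(R_\lambda-I)\|_F^2\lesssim n^{\alpha-1}=o(b/n)$, which is (8). By Proposition 1, it remains to compute $\Sigma(Q)$.

By Lemma 1,
$$\frac1n\sum_{i,j\le n}C_{ij}=\frac1n\sum_{i\le n}\{C_i^-+(C_i^-)^\top-V_i\}=\Sigma+O(n^{\alpha-1}).$$
Let $\chi_k=1$ for the EBS estimator and $\chi_k=(-1)^k$ for the lugsail estimator. If at most one batch boundary separates $j\le i\le n$, then
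$$1-nQ_{ij}=\sum_{k<a}\chi_k\mathbf 1\{j\le\tau_k<i\}.$$
If $s\ge2$ boundaries separate them, the two sides differ by at most $s+1\le3(s-1)$. Sum the identity against $C_{ij}+C_{ji}$, and extend the range of $i$ to infinity on the right. By (6) and $\|C_{ij}\|\lesssim\eta_je^{-M(t_i-t_j)}$, the total error is at most a constant times
$$\sum_{k<a}\ \sum_{j\le\tau_k}\ \sum_{i>\tau_{k+1}}\|C_{ij}\|\lesssim an^\alpha e^{-Mb\eta_n}.$$
The remainders in Lemma 1(4) add up to $O(an^{2\alpha-1})=O(n^\alpha)$. Hence
$$\Sigma(Q)=\Sigma-\frac{(1+\alpha)\Gamma}n\sum_{k<a}\chi_k\tau_k^\alpha+O\Big(n^{\alpha-1}+\frac{n^\alpha}be^{-Mb\eta_n}\Big).$$

For $\chi_k=(-1)^k$, the sum alternates with increasing terms, so its absolute value is at most $n^\alpha$. Since $n^{\alpha-1}=o(\sqrt{b/n})$, Theorem 2 follows.

For $\chi_k=1$, the sum is $\{1+o(1)\}an^\alpha/(1+\alpha)$ and the remainder is $o(n^\alpha/b)$. This proves the expansion in Theorem 1.

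If $S\ne0$, then $\operatorname{tr}\Gamma>0$ and $G$ is not constant. Every subsequential limit of $\mathbb E\|\hat\Sigma_b-\Sigma\|/(n^\alpha/b+\sqrt{b/n})$ has the form $\mathbb E\|(1-t)G-t\Gamma\|$ with $t\in[0,1]$, and so is positive and finite. The remaining claims follow. ∎

## D Weighted estimator

### D.1 The nodes

Put $\ell=\sum_{j=1}^r2/\lambda_j$. The next lemma collects classical facts from Zolotarev's problem, in the form we need.

**Lemma 3.** *As $r\to\infty$, we have $\ell=\kappa\gamma r+O(1)$ and $\lambda_1-M\gtrsim r^{-2}$. Moreover,*
$$\max_{x\in[M,L]}\prod_{j=1}^r\frac{|x-\lambda_j|}{x+\lambda_j}\le e^{-\gamma r+O(r^{1/3})},\qquad \max_{1\le j\le r}\prod_{\substack{1\le i\le r\\ i\ne j}}\frac{\lambda_i+\lambda_j}{|\lambda_i-\lambda_j|}\le e^{\gamma r}.$$

*Proof.* Let $\varphi(z,y)=\log|(y+z)/(y-z)|$ and $\mathcal U(z)=\int\varphi(z,y)\,d\mu(y)$. The density of $\mu$ is in $L^{3/2}$. Hence $\mathcal U$ is continuous, and $\varphi(x,\cdot)$ is bounded in $L^3(\mu)$ uniformly for $x\in[M,L]$.

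For $0\le z<M$, the substitution $s=y^2$ gives
$$\Phi(z):=\int\frac{2y}{y^2-z^2}\,d\mu(y)=\frac{\pi c_0}{\sqrt{(M^2-z^2)(L^2-z^2)}}.$$
This identity extends analytically to the upper half-plane, where $\mathcal U(z)=\operatorname{Re}\int_0^z\Phi$. The boundary values of $\Phi$ on $(M,L)$ are purely imaginary. So on $[M,L]$,
$$\mathcal U=\int_0^M\Phi=\pi c_0K/L=\gamma.$$
Also $\int(2/y)\,d\mu=\Phi(0)=\kappa\gamma$, and monotonicity of $2/y$ gives the formula for $\ell$. The bound on $\lambda_1$ follows from $\mu([M,M+s])\lesssim\sqrt s$.

Let $I_j=[\lambda_{j-1},\lambda_j]$. The function $\varphi(x,\cdot)$ is nonnegative, increasing to the left of $x$, and decreasing to the right. Suppose $x\in I_k$. On $I_j$ it is at most $\varphi(x,\lambda_j)$ if $j<k$, and at most $\varphi(x,\lambda_{j-1})$ if $j>k$. By Hölder's inequality,
$$\sum_{j=1}^r\varphi(x,\lambda_j)\ge\gamma r-r\int_{I_k}\varphi(x,y)\,d\mu(y)\ge\gamma r-O(r^{1/3}).$$
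For the last claim, $\varphi(\lambda_j,\lambda_i)$ is at most the $\mu$-average of $\varphi(\lambda_j,\cdot)$ over $I_{i+1}$ if $i<j$, and over $I_i$ if $i>j$. These cells are distinct, so $\sum_{i\ne j}\varphi(\lambda_j,\lambda_i)\le\gamma r$. ∎

### D.2 The lag window

**Lemma 4.** *Define $g$ and $w$ by (4), with $h$ in place of $h_k$. As $h\to0$ and $r\to\infty$, in any manner:*

1. $|g(e^{-\lambda h})|\le\prod_j|\lambda-\lambda_j|/(\lambda+\lambda_j)$ *for all* $\lambda>0$.
2. $\sum_{m\ge1}(w(m)-\mathbf 1\{mh\le\ell\})^2=o(\ell/h)$.
3. $|w(m)|\lesssim\min\{\log(\ell/h),\ C^rh^{-1}e^{-Mhm/2}\}$, *where* $C=C(M,L)$.

*Proof.* We have
$$g(e^{-\lambda h})=\prod_{j=1}^r\frac{\sinh\{(\lambda_j-\lambda)h/2\}}{\sinh\{(\lambda_j+\lambda)h/2\}}.\tag{15}$$
Part 1 follows because $\sinh(x)/x$ increases on $(0,\infty)$.

For part 2, let $\rho_j=e^{-\lambda_jh}$ and $\hat w(z)=(1-g(z))/(1-z)$. This rational function vanishes at infinity and has only the simple poles $1/\rho_j$. So $\hat w(z)=\sum_jc_j/(1-\rho_jz)$ for some $c_j$, and $w(m)=\sum_jc_j\rho_j^{m-1}$. Since $g(\rho_j)=0$,
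$$\sum_mw(m)^2=\sum_jc_j\hat w(\rho_j)=\sum_j\frac{c_j}{1-\rho_j}=\hat w(1)=g'(1)=\sum_j\coth\frac{\lambda_jh}2\sim\frac\ell h.$$
Thus $\psi(t)=w(\lceil t\ell/h\rceil)$ satisfies $\|\psi\|_{L^2(0,\infty)}\to1$.

For fixed $s>0$, (15) gives
$$\log g(e^{-sh/\ell})=-\sum_j\int_{\lambda_j-s/\ell}^{\lambda_j+s/\ell}\frac h2\coth\frac{xh}2\,dx\to-s.$$
Therefore
$$\int_0^\infty\psi(t)e^{-st}dt=\frac{1-g(e^{-sh/\ell})}s\to\frac{1-e^{-s}}s.$$
Exponentials span a dense subspace of $L^2(0,\infty)$, so $\psi$ converges weakly to $\mathbf 1_{[0,1]}$. The norms converge too, so the convergence is strong. Since $h/\ell\to0$, this is part 2.

For part 3, the $j$th factor $\beta_j$ of $g$ satisfies
$$1-\beta_j(z)=\frac{(1+\rho_j)(1-z)}{1-\rho_jz}.$$
On the unit circle $|\beta_j|=1$, so $|1-g|\le\min\{2,\sum_j|1-\beta_j|\}$. Hence $|\hat w(z)|\le\min\{2/|1-z|,\ g'(1)\}$, and integrating over the circle gives the first bound.

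On $|z|=e^{Mh/2}$, both $|1-z|$ and $|1-\rho_jz|$ are $\gtrsim h$, and they differ by $O(h)$. So $|\beta_j|\le C$ and $|\hat w|\lesssim C^r/h$ there. Cauchy's estimate gives the second bound. ∎

### D.3 Proof of Theorem 3

Let $Q$ be the matrix of (5). Its entries are $\omega_k/b$ within batch $k\in\mathcal K$, and $\omega_kw_k(m)/b$ between batches $k$ and $k-m$ for $1\le m\le J_k$. The symbol $\tilde O$ hides powers of $\log n$. We have
$$\sum_{k\in\mathcal K}h_k\sim T,\qquad n^{-\alpha}\lesssim h_k\lesssim(\log n)^{\alpha-1},\qquad 2\ell\sim\kappa\log T.$$
In particular, Lemma 4 applies uniformly in $k\in\mathcal K$.

*The conditions of Proposition 1.* Obtain $Q'$ from $Q$ by replacing $w_k(m)$ with $\mathbf 1\{mh_k\le\ell\}$. Since $\sum_k\omega_k^2/h_k\sim1/T$, Lemma 4(2) gives
$$\|Q'\|_F^2=\sum_k\omega_k^2(1+2\lfloor\ell/h_k\rfloor)\sim\frac{2\ell}T,\qquad\|Q-Q'\|_F^2=o(\ell/T).$$
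Hence
$$\|Q\|_F^2\sim\kappa\log T/T.\tag{16}$$

By Lemma 4(3), $q_\infty=\tilde O(1/n)$. Each row has $\tilde O(n^\alpha)$ nonzero entries. So the left side of (7) is $\tilde O(n^{\alpha-1}+n^{-\alpha/2})$, and (7) holds.

The rows of $Q'$ are unimodal, because $\omega_{k'}$ decreases in $k'$ and $(k'-k)h_{k'}$ increases for $k'>k$. Row $i$ has maximum $O(\eta_i/T)$ and vanishes unless $i\gtrsim n/\log n$. By Lemma 2,
$$\|Q'(R_\lambda-I)\|_F^2\lesssim\frac{n^\alpha}{T^2}\Big(\frac n{\log n}\Big)^{1-2\alpha}\lesssim\frac{(\log n)^{2\alpha-1}}T=o(\ell/T).$$
Together with the bound on $Q-Q'$, this proves (8).

*The bias.* Fix $k\in\mathcal K$, and write $\bar\eta=\eta_{\tau_k}$ and $h=h_k$. All indices in the $k$th bracket of (5) lie within $\tilde O(n^\alpha)$ of $\tau_k$. On this range $\eta_l=\bar\eta\{1+\tilde O(n^{\alpha-1})\}$. Taking logarithms eigenvalue by eigenvalue gives $Y_j^i=e^{-(i-j)\bar\eta A}+\tilde O(n^{\alpha-1})$. With Lemma 1(1),
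$$C_{ij}=\bar C_{ij}+\tilde O(1/n),\qquad \bar C_{ij}:=\bar\eta e^{-(i-j)\bar\eta A}\Lambda\quad(i\ge j).$$
Define $\bar C_{ij}$ by this formula for all integers $i\ge j$, and set $\bar C_{ji}=\bar C_{ij}^\top$.

Let $\bar c_m$ be $b^{-1}$ times the sum of $\bar C_{ij}$ over $i$ in batch $k$ and $j$ in batch $k-m$, with batches extended to all integers. Then $\bar c_m=e^{-(m-1)hA}\bar c_1$ for $m\ge1$, and $\|\bar c_1\|\le h\|\Lambda\|$. The coefficient of $\omega_k$ in $\Sigma(Q)$ is
$$\bar c_0+\sum_{m\ge1}w_k(m)(\bar c_m+\bar c_m^\top)+\tilde O(n^{\alpha-1}).$$
Here we added the terms $m>J_k$. By Lemma 4(3) they total $O(C^rh^{-1}e^{-M(\log n)^2/2})=o(1/n)$.

With all weights equal to one, the main term would be
$$\bar\eta\Big\{\Lambda+\sum_{s\ge1}(e^{-s\bar\eta A}\Lambda+\Lambda e^{-s\bar\eta A})\Big\}=\Sigma+O(\bar\eta).$$
The difference between the two is the following matrix plus its transpose:
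$$\sum_{m\ge1}\{1-w_k(m)\}\bar c_m=g_k(e^{-hA})(I-e^{-hA})^{-1}\bar c_1.$$
By Lemmas 3 and 4(1) and the choice (3), its norm is $O(T^{-1/2})$. Therefore
$$\|\Sigma(Q)-\Sigma\|\lesssim T^{-1/2}=o(\|Q\|_F),\tag{17}$$
with a constant depending only on $M,L,\eta,\alpha$ and a bound on $\|S\|$. Proposition 1, (16) and (17) prove the theorem. ∎

## E Minimax risk

Over $\mathcal P$ we have $\|S\|=\|A\Sigma A\|\le L^2$. So (9), (16) and (17) show that the maximal risk of $(\hat\Sigma_{W,b})_{11}$, over $\mathcal P$ or over $\mathcal P_1$, is
$$\{2/\sqrt\pi+o(1)\}\sqrt{\kappa\log T/T}.$$
This estimator is a quadratic form in the iterates, so both upper bounds in Theorem 4 follow. It remains to prove the lower bounds.

### E.1 A least favorable direction

Let $\Omega_\lambda=R_\lambda R_\lambda^\top$. This is the covariance of the scalar trajectory with $A=\lambda$ and $\Sigma=1$. Let $E_\lambda$ be the matrix with entries $\sqrt{\eta_i\eta_j}\,e^{-\lambda|t_i-t_j|}$.

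**Lemma 5.** *Uniformly in $n$ and $\lambda\in[M,L]$, we have $\|R_M^{-1}R_\lambda\|\lesssim1$ and*
$$\Big\|R_M^{-1}\Omega_\lambda R_M^{-\top}-\frac{\lambda^2}{M^2}I-\frac\lambda2\Big(1-\frac{\lambda^2}{M^2}\Big)E_\lambda\Big\|_F\lesssim1.$$

*Proof.* The vector $y=R_\lambda\varepsilon$ solves $y_i-(1-\lambda\eta_i)y_{i-1}=\lambda\eta_i\varepsilon_i$ with $y_0=0$. Therefore
$$R_M^{-1}R_\lambda=\{\lambda I+(M-\lambda)\tilde R\}/M,$$
where $\tilde R$ is $R_\lambda$ shifted down one row. This proves the first claim.

Since $\lambda^2(M-\lambda)+\frac\lambda2(M-\lambda)^2=\frac\lambda2(M^2-\lambda^2)$, the second claim follows once we show that
$$\tilde R+\tilde R^\top-\lambda E_\lambda\qquad\text{and}\qquad\tilde R\tilde R^\top-\tfrac\lambda2E_\lambda\tag{18}$$
have bounded Frobenius norms.

Use the notation of Supplement A with $A=\lambda$, $S=\lambda^2$ and $\Lambda=\lambda/2$. Then $\tilde R_{ij}=\lambda\eta_jY_j^{i-1}$ for $i>j$. Also $(\tilde R\tilde R^\top)_{ij}=Y_{j-1}^{i-1}V_{j-1}$ for $i\ge j$, where $V_{j-1}=\lambda\eta_j/2+O(1/j)$.

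Put $s=t_i-t_j$. Since $\sum_{k=j+1}^i\eta_k^2\le\eta_js$, both products $Y$ equal $e^{-\lambda s}+O(\eta_j(1+s)e^{-Ms})$. Moreover,
$$0\le\eta_j-\sqrt{\eta_i\eta_j}\lesssim\eta_j\log(i/j)\lesssim s/j.$$
So the entries of the matrices in (18) are $O(j^{-1}e^{-Ms/2})$ for $i>j$, and $O(\eta_j)$ on the diagonal. By (6), their squares sum to $O(\sum_jj^{\alpha-2}+\sum_j\eta_j^2)=O(1)$. ∎

Fix $c\in(0,1/2)$. From here on take $r=\lfloor c\log T/\gamma\rfloor$ in place of (3), so that $\ell\sim c\kappa\log T$.

**Lemma 6.** *There are real numbers $\nu_0,\dots,\nu_r$ such that, with $\Delta=\sum_{j=0}^r\nu_j\Omega_{\lambda_j}$ and $\tilde\Delta=R_M^{-1}\Delta R_M^{-\top}$,*
$$\sum_j|\nu_j|\lesssim r^3T^{c-1/2},\qquad\sum_j\nu_j=2\sqrt{\ell/T},\qquad\|\tilde\Delta\|\to0,\qquad\|\tilde\Delta\|_F^2\to2.$$

*Proof.* Let $\mathfrak g(s)=\prod_{j=1}^r(\lambda_j-s)/(\lambda_j+s)$. Partial fractions give
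$$\frac{1-\mathfrak g(s)}s=\sum_{j=1}^r\frac{p_j}{s+\lambda_j},\qquad p_j=2\prod_{i\ne j}\frac{\lambda_i+\lambda_j}{\lambda_i-\lambda_j}.$$
Lemma 3 gives $|p_j|\le2T^c$. Letting $s\to0$ gives $\sum_jp_j/\lambda_j=\ell$.

The left side is the Laplace transform of $v(t)=\sum_jp_je^{-\lambda_jt}$. Since $\mathfrak g(\lambda_j)=0$,
$$\int_0^\infty v^2=\sum_jp_j\frac{1-\mathfrak g(\lambda_j)}{\lambda_j}=\ell.$$
As $|v(t)|\le2rT^ce^{-Mt}$, it follows that
$$\int_0^T\!\!\int_0^Tv(|s-t|)^2\,ds\,dt=2\int_0^T(T-t)v(t)^2dt=2T\ell+O(r^2T^{2c}).$$

Identify a matrix $B$ with the function equal to $B_{ij}/\sqrt{\eta_i\eta_j}$ on the cell $(t_{i-1},t_i]\times(t_{j-1},t_j]$. This is an isometry from the Frobenius norm into $L^2([0,T]^2)$. On each cell, the image of $E_\lambda$ differs from $e^{-\lambda|s-t|}$ by $O(\eta_{\min(i,j)}e^{-M|t_i-t_j|})$. By (6), the difference has bounded $L^2$ norm. Hence
$$\Big\|\sum_jp_jE_{\lambda_j}\Big\|_F=\sqrt{2T\ell}+O(rT^c).$$

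Now set
$$\nu_j=\frac{2p_j}{\lambda_j(1-\lambda_j^2/M^2)\sqrt{T\ell}}\quad(j\ge1),\qquad\nu_0=-\sum_{j\ge1}\nu_j\frac{\lambda_j^2}{M^2}.$$
The bound on $\sum|\nu_j|$ follows from $\lambda_1-M\gtrsim r^{-2}$. Also,
$$\sum_{j\ge0}\nu_j=\sum_{j\ge1}\nu_j(1-\lambda_j^2/M^2)=2\ell/\sqrt{T\ell}.$$
By Lemma 5, $\|\tilde\Delta\|\lesssim\sum|\nu_j|\to0$. In the expansion of Lemma 5, the choice of $\nu_0$ cancels the multiples of $I$. So $\tilde\Delta$ is within $O(\sum|\nu_j|)$ of $\sum_jp_jE_{\lambda_j}/\sqrt{T\ell}$ in Frobenius norm. ∎

**Lemma 7.** *If $\Omega_*$ is symmetric and $\|R_M^{-1}\Omega_*R_M^{-\top}-I\|\to0$, then $P_{n,x}=N(0,\Omega_*+x\Delta)$ satisfies the hypothesis of Result 2.*

*Proof.* By Lemma 6, the eigenvalues $e_i$ of $\Omega_*^{-1/2}\Delta\Omega_*^{-1/2}$ satisfy $\max|e_i|\to0$ and $\sum e_i^2\to2$. In particular, for each $x$ the law is well defined for large $n$. Under $P_{n,0}$, with iid standard normal $z_i$, the log likelihood ratio is
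$$\frac12\sum_i\Big\{\frac{xe_i}{1+xe_i}z_i^2-\log(1+xe_i)\Big\}=\frac x2\sum_ie_i(z_i^2-1)-\frac{x^2}2+o_P(1).$$
By Lyapunov's theorem, $\frac12\sum_ie_i(z_i^2-1)$ converges in distribution to $N(0,1)$. ∎

### E.2 Lower bound in Theorem 4(a)

*Step 1: a hard marginal problem.* Index the coordinates of $\mathbb R^{r+1}$ by $0,\dots,r$. Let $u$ be the unit vector with $u_0=\sqrt{1-1/r}$ and $u_j=1/r$ for $j\ge1$. Take
$$\theta^*=0,\qquad A=\operatorname{diag}(\lambda_0,\dots,\lambda_r),\qquad\Sigma=\operatorname{diag}\big(1-1/r+x\nu_j/u_j^2\big)_{j=0}^r.$$
By Lemma 6, for large $n$ this problem belongs to $\mathcal P$ for all $|x|\le r$. It satisfies
$$u^\top\Sigma u=1-1/r+2x\sqrt{\ell/T}.\tag{19}$$
The path $y=(u^\top\theta_i)_{i\le n}$ has law $N(0,\Omega_*+x\Delta)$, where $\Omega_*=(1-1/r)\sum_ju_j^2\Omega_{\lambda_j}$. By Lemma 5, $\|R_M^{-1}\Omega_*R_M^{-\top}-I\|=O(1/r)$. So Lemma 7 applies.

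*Step 2: hiding the other coordinates.* We use a standard invariance argument. Fix $n$, and append $m>n$ independent coordinates with curvature $M$ and limiting variance $1$. Rotate so that $(u,0)$ becomes the first basis vector. Then rotate the remaining $r+m$ coordinates by an independent Haar orthogonal matrix $O$. For each value of $O$, this is a problem in $\mathcal P$ whose $\Sigma_{11}$ is (19).

The observed trajectory is $(y,O\Psi)$, where $\Psi$ is an $(r+m)\times n$ matrix with
$$\Psi^\top\Psi=\mathcal W+\mathcal D.$$
Here $\mathcal W$ is Wishart with $m$ degrees of freedom and scale $\Omega_M$. The pair $(y,\mathcal D)$ is a function of the original $r+1$ coordinates, and so is independent of $\mathcal W$. Further, $\mathcal D\succeq0$ and $\mathbb E\operatorname{tr}\mathcal D\le\sum_j\operatorname{tr}\Omega_{\lambda_j}$, uniformly in $x$ and $m$.

Matrices with the same Gram matrix differ by a rotation. So the conditional law of $O\Psi$ given $(y,\Psi)$ depends only on $\Psi^\top\Psi$.

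For fixed $\mathcal D$, the ratio of the density of $\mathcal W+\mathcal D$ to that of $\mathcal W$, evaluated at $\mathcal W$, is
$$\mathbf 1\{\mathcal W\succ\mathcal D\}\,\det(I-\mathcal W^{-1}\mathcal D)^{(m-n-1)/2}\exp\{\operatorname{tr}(\Omega_M^{-1}\mathcal D)/2\}.$$
As $m\to\infty$, $\mathcal W/m\to\Omega_M$. So this ratio tends to $1$ in probability, uniformly over bounded $\mathcal D$. The total variation distance is the mean of $(1-\text{ratio})_+$, and it tends to zero with the same uniformity.

Let $\Psi'$ be generated from $\mathcal W$ in the way $O\Psi$ is generated from $\mathcal W+\mathcal D$. By the moment bound on $\mathcal D$, we can choose $m=m_n$ so that $(y,O\Psi)$ and $(y,\Psi')$ are within $1/n$ in total variation for all $|x|\le r$. The matrix $\Psi'$ is independent of $y$, and its law is free of $x$. So $(y,\Psi')$ has the same likelihood ratios as $y$.

*Step 3: conclusion.* Let $\hat\sigma_n$ be any sequence of estimators, with maximal risks $\mathcal R_n$ over $\mathcal P$. Put
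$$\hat x_n=\frac{\hat\sigma_n(y,\Psi')-1+1/r}{2\sqrt{\ell/T}}.$$
Average the risk over $O$ and use Step 2. For $|x|\le r$ and $B>0$, this gives
$$\mathbb E_{n,x}\min(|\hat x_n-x|,B)\le\frac{\mathcal R_n}{2\sqrt{\ell/T}}+\frac Bn.$$
Apply Result 2 and let $B\to\infty$:
$$\liminf_n\frac{\mathcal R_n}{2\sqrt{\ell/T}}\ge\sqrt{2/\pi}.\tag{20}$$
Since $\ell\sim c\kappa\log T$, letting $c\uparrow1/2$ gives $\liminf_n\sqrt{T/\log T}\,\mathcal R_n\ge2\sqrt{\kappa/\pi}$. ∎

### E.3 Lower bound in Theorem 4(b)

We may take $Q$ symmetric. Let $\mathcal R_n$ be its maximal risk over $\mathcal P_1$. The problems with $\theta^*=0$, $\Sigma=1$ and $A=\lambda$ show that
$$|\operatorname{tr}(Q\Omega_\lambda)-1|\le\mathcal R_n\qquad(M\le\lambda\le L).$$

Let $\tilde Q=R_M^\top QR_M$ and $z\sim N(0,I_n)$. The problem with $\lambda=M$ gives $\mathbb E|z^\top\tilde Qz-1|\le\mathcal R_n$. The centered form $\mathcal Y=z^\top\tilde Qz-\operatorname{tr}\tilde Q$ satisfies
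$$\mathbb E|\mathcal Y|\le2\mathcal R_n,\qquad\mathbb E\mathcal Y^2=2\|\tilde Q\|_F^2,\qquad\mathbb E\mathcal Y^4\le15(\mathbb E\mathcal Y^2)^2.$$
By Hölder's inequality, $\|\tilde Q\|_F\lesssim\mathcal R_n$.

Fix $x$, and apply the same quadratic form to $y=R_M(I+x\tilde\Delta)^{1/2}z$, which has law $N(0,\Omega_M+x\Delta)$. Then $y^\top Qy=z^\top\tilde Q_xz$, where $\tilde Q_x=(I+x\tilde\Delta)^{1/2}\tilde Q(I+x\tilde\Delta)^{1/2}$. By Lemma 6,
$$\|\tilde Q_x-\tilde Q\|_F\lesssim\|\tilde\Delta\|\,\|\tilde Q\|_F=o(\mathcal R_n),$$
$$\operatorname{tr}(\tilde Q_x-\tilde Q)=x\sum_j\nu_j\operatorname{tr}(Q\Omega_{\lambda_j})=2x\sqrt{\ell/T}+o(\mathcal R_n).$$
Hence, for each fixed $x$,
$$\mathbb E\big|y^\top Qy-1-2x\sqrt{\ell/T}\big|\le\{1+o(1)\}\mathcal R_n.$$
Use Lemma 7 with $\Omega_*=\Omega_M$, and apply Result 2 to $\hat x_n=(y^\top Qy-1)/(2\sqrt{\ell/T})$. This gives (20) again, and letting $c\uparrow1/2$ completes the proof. ∎
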